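\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}_{\mathbb{G}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ham}{\mathcal{H}}

\begin{document}

\title{An integral test for the sufficient maximum principle in non-concave drift control of stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic Volterra integral equations (SVIE) with jumps and square integrable, possibly singular, kernels. The control takes values in a compact convex set and acts on the drift, in the directions of an observed Brownian motion. The data satisfy uniform $C^1$ bounds and may be random through the jumps only. No concavity in the state is assumed. Let $\mu(\delta)$ be the concavity constant of the Hamiltonian in the control at the scale $\delta$.
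\newline- If $\int_0^1\mu(\delta)^2\delta^{-1}d\delta=\infty$, the maximum condition is sufficient as well as necessary for optimality.
\newline- For every $\mu$ with a finite integral, sufficiency fails for some problem of this class. Strict concavity in the control is not enough, even for rewards with bounded derivatives of all orders.
\newline- If $\mu$ is constant, there is exactly one optimal control, and the loss of any control is comparable to its defect in the maximum condition. We apply this to optimal consumption with a non-concave terminal utility.
\end{abstract}

\section{Introduction}

Stochastic Volterra integral equations (SVIE) describe random systems whose evolution depends on their whole past. This paper deals with controlled equations of the form
\begin{equation}\label{state}
\begin{aligned}
X(t)=\xi(t)&+\int_0^t b(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s))dB(s)\\
&+\int_0^t\int_{\R_0}\gamma(t,s,X(s),\zeta)\tilde N(ds,d\zeta);\quad t\in[0,T],
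\end{aligned}
\end{equation}
where $B$ is a Brownian motion, $\tilde N$ is an independent compensated Poisson random measure, and
\begin{equation}\label{structure}
b(t,s,x,v)=b_0(t,s,x)+\sigma(t,s,x)\theta(s,x,v).
\end{equation}
The controller sees $B$ and a part, possibly all, of the jump history. The aim is to maximise
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^Tf(t,X(t),u(t))dt+g(X(T))\Big].
\end{equation}

A sufficient maximum principle says that a control which maximises its own Hamiltonian $\Ham$ is optimal. Agram, Øksendal and Yakhlef \cite{AOY} prove such a theorem for SVIEs with jumps under partial information. They assume that $g$ is concave, that $\Ham$ is jointly concave in the state and the control, and that the coefficients and the adjoint processes $q(t,s),r(t,s,\zeta)$ are differentiable in $t$. Concavity in the state is a severe requirement for a nonlinear equation, because the coefficients enter $\Ham$ multiplied by adjoint processes of unknown sign.

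We show that for \eqref{state}--\eqref{structure} concavity in the state and differentiability in $t$ can both be dropped, and we determine exactly how much concavity in the control is then needed. Suppose that, as a function of the control, the Hamiltonian lies at least $\mu(\delta)\delta^2$ below its tangent planes at distance $\delta$ from the point of contact, with $\mu$ nondecreasing (Assumption A2). Within the class of $C^1$ data given by Assumption A1, \emph{the maximum condition implies optimality for all such problems if and only if}
\begin{equation}\label{test}
\int_0^1\frac{\mu(\delta)^2}{\delta}\,d\delta=\infty
\end{equation}
(Theorems \ref{suff} and \ref{sharp}). For instance, if $\mu(\delta)=(\log(1/\delta))^{-a}$ near $0$, the test holds precisely for $a\le 1/2$. The horizon and the size of the bounds on the data are arbitrary. For constant $\mu$ we also obtain existence of an optimal control and a two-sided error estimate (Theorem \ref{strong}).

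The theorem of \cite{AOY} is not a special case of ours. In particular, it allows the control in $\sigma$ and $\gamma$, a general drift, data depending on $B$, and any subfiltration. Remark \ref{needed} shows that without concavity in the state none of these four extensions is possible.

Maximum principles for SVIEs have a substantial literature. Yong \cite{Y} treats convex control sets, and Agram and Øksendal \cite{AO} use Malliavin calculus. For general control sets see Wang \cite{W}, Wang and Yong \cite{WY} and, for singular kernels, Hamaguchi \cite{H}. The last three papers give necessary conditions. The sufficient maximum principles for SVIEs that we know of retain concavity; a recent example is Konan and Aman \cite{KA}. For nondegenerate Markov diffusions it is known that noise can replace concavity in the state, since parabolic estimates give uniqueness for the forward-backward system; see Ma, Protter and Yong \cite{MPY}, Delarue \cite{De} and Carmona and Delarue \cite[Chapter 4]{CD}. Those estimates are not available for \eqref{state}.

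The work nearest to ours in method is Fontana \cite{Fo}. For Brownian SVIEs with the structure \eqref{structure}, it represents the value of the \emph{weak} formulation by a scalar backward equation (BSDE). Step 1 in the proof of Theorem \ref{suff} is a version of that classical argument. The link between the integrand of such a BSDE and the adjoint process of an \emph{optimal} control is also familiar for diffusions (see Wang and Zhang \cite{WZ}), as is decoupling by a change of measure (see Nam and Xu \cite{NX}). What we add is the comparison \eqref{key} between this integrand and the adjoint process of an \emph{arbitrary} control, the test \eqref{test} that follows from it, and the construction showing that the test is exact.

The paper is organised as follows.\newline
Section 2 fixes the setting and collects facts about shifts of the Brownian path.\newline
Section 3 treats the state equation and its linearisation.\newline
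Section 4 contains the sufficient and the necessary maximum principle, and the counterexamples.\newline
Section 5 gives an application to optimal consumption.

\section{Framework}

Let $(\Omega,P)$, with points $\omega=(\omega_1,\omega_2)$, be the product of the canonical spaces of a $d$-dimensional Brownian motion $B$ on $[0,T]$ and of a Poisson random measure $N$ on $[0,T]\times\R_0$. Here $\R_0=\R\setminus\{0\}$, and $N$ has Lévy measure $\nu$. The completed filtrations of $B$, $N$ and $(B,N)$ are $\mathbb F^B$, $\mathbb F^N$ and $\mathbb F$. The information of the controller is $\mathbb G=\{\G_t\}$, where
\[
\G_t=\F^B_t\vee\mathcal I_t
\]
and $\mathbb I=\{\mathcal I_t\}$ is any complete right-continuous subfiltration of $\mathbb F^N$. By independence, $\mathbb G$ satisfies the usual conditions.

Since $\F_t=\F_{t-}$ for each fixed $t$, we may and do use predictable modifications of measurable $\mathbb F$-adapted processes. Expressions such as $\E[\varphi(t)|\G_t]$ are needed only for a.e.\ $t$, and denote $\mathbb G$-predictable versions. We use the following notation.

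\begin{itemize}
\item $\mathcal S^2$ consists of the $\mathbb F$-predictable processes with $\sup_t\E[|X(t)|^2]<\infty$.
\item $\mathbb L^2$ consists of the $\mathbb F$-predictable processes with $\|\eta\|^2:=\E[\int_0^T|\eta(t)|^2dt]<\infty$. Under another measure $Q$ we write $\mathcal S^2(Q)$ and $\mathbb L^2(Q)$. The norm of $L^2(P)$ is $\|\cdot\|_2$.
\item $\D$ consists of the bounded, $\mathbb G$-predictable, $\R^d$-valued processes.
\item $U$ is a nonempty compact convex subset of a Euclidean space. The set $\A$ of admissible controls consists of all $\mathbb G$-predictable $U$-valued processes, identified when equal $dt\times P$-a.e.
\item $m$ is Lebesgue measure on $[0,T]$ plus a unit mass at $T$.
\end{itemize}

\subsection{Changes of measure and shifts}

For $\beta\in\D$ let $\Lambda^\beta$ be the stochastic exponential of $\int\beta\,dB$. Put $dP^\beta=\Lambda^\beta(T)dP$, with expectation $\E^\beta$, and $B^\beta=B-\int_0^\cdot\beta\,ds$. By Girsanov's theorem, under $P^\beta$ the process $B^\beta$ is an $\mathbb F$-Brownian motion and $N$ is an $\mathbb F$-Poisson random measure with unchanged intensity. In particular they are independent. As $\Lambda^\beta(t)$ is $\G_t$-measurable, Bayes' rule gives
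\begin{equation}\label{bayes}
\E^\beta[F|\G_t]=\E[F|\G_t]
\end{equation}
for every $\F_t$-measurable $F$ that is integrable under both measures.

Fix $t$ and put $\Lambda(s)=\Lambda^\beta(s)/\Lambda^\beta(t)$. Then $\E[(\Lambda(s)-1)^2]=\E[\int_t^s\Lambda^2|\beta|^2]$. The bound $\Lambda^2\le2+2(\Lambda-1)^2$ and Gronwall's lemma yield
\begin{equation}\label{chi}
\E\Big[\Big(\frac{\Lambda^\beta(T)}{\Lambda^\beta(t)}-1\Big)^2\Big]\le 2e^{2T\|\beta\|_\infty^2}\,\E\Big[\int_t^T|\beta(s)|^2ds\Big].
\end{equation}

For $\alpha\in\D$ define the shift
\[
S_\alpha(\omega)=\Big(\omega_1+\int_0^\cdot\alpha(s,\omega)ds,\ \omega_2\Big).
\]
Its law under $P^{-\alpha}$ is $P$, so its law under $P$ is equivalent to $P$. Composition with $S_\alpha$ therefore respects null sets. It preserves $\mathbb F$- and $\mathbb G$-predictability, and leaves functionals of $N$ unchanged.

\begin{proposition}[Properties of the shift]\label{shift}
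Let $\alpha,\beta\in\D$.
\begin{description}
\item[(i)] For square integrable predictable integrands,
\[
\Big(\int\varphi\,dB\Big)\circ S_\alpha=\int(\varphi\circ S_\alpha)(dB+\alpha\,ds),\qquad
\Big(\iint\psi\,d\tilde N\Big)\circ S_\alpha=\iint(\psi\circ S_\alpha)\,d\tilde N .
\]
\item[(ii)] $\E[F|\G_t]\circ S_\alpha=\E^{-\alpha}[F\circ S_\alpha|\G_t]$ for $F\in L^1(P)$.
\item[(iii)] $\E^\beta[|F\circ S_\alpha|]\le C\|F\|_2$, with $C$ depending only on $T$ and on bounds for $\alpha,\beta$. If $\alpha_j\in\D$ are uniformly bounded and $\|\alpha_j-\alpha\|\to0$, then $\varphi\circ S_{\alpha_j}\to\varphi\circ S_\alpha$ in $L^1(dt\times P^\beta)$ for all $\varphi\in\mathbb L^2$.
\item[(iv)] If $M$ is a square integrable $\mathbb G$-martingale orthogonal to $B$, with $M(0)=0$, then $\E^\beta[M(T)\circ S_\alpha]=0$.
\end{description}
\end{proposition}

\begin{proof}
(i) This is clear for simple integrands. It extends because composition with $S_\alpha$ is an isometry from $L^2(P)$ into $L^2(P^{-\alpha})$.

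(ii) It suffices to take $F=F_1F_2F_3$, where the factors are bounded functionals of $B$ up to time $t$, of the increments of $B$ after $t$, and of $N$, respectively. The left-hand side is then $(F_1\circ S_\alpha)\E[F_2]\E[F_3|\mathcal I_t]$. Under $P^{-\alpha}$ the increments of $(B^{-\alpha},N)$ after $t$ are independent of $\F_t$, so
\[
\E^{-\alpha}[F\circ S_\alpha|\F_t]=(F_1\circ S_\alpha)\E[F_2]\E[F_3|\F^N_t].
\]
Condition this on $\G_t$, using \eqref{bayes} and the independence of $B$ and $N$ under $P$.

(iii) The bound is the Cauchy--Schwarz inequality under $P^{-\alpha}$. It reduces the second claim to bounded measurable $\varphi$ that are continuous in $\omega_1$, as these are dense in $L^2(dt\times P)$. For such $\varphi$, dominated convergence applies.

(iv) By (ii), $M\circ S_\alpha$ and $(M\circ S_\alpha)B^{-\alpha}$ are $\mathbb G$-martingales under $P^{-\alpha}$. So $M\circ S_\alpha$ is square integrable and orthogonal to $B^{-\alpha}$ under that measure. The density $dP^\beta/dP^{-\alpha}$ is the stochastic exponential of $\int(\alpha+\beta)dB^{-\alpha}$ at time $T$. It equals $1$ plus a square integrable integral of a $\mathbb G$-predictable process against $B^{-\alpha}$, and the claim follows.
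\end{proof}

\section{Solutions of the SVIE and their derivatives}

The state is $\R^n$-valued, $\sigma$ is $\R^{n\times d}$-valued and $\theta$ is $\R^d$-valued. Subscripts $x,v$ denote partial derivatives.

\medskip
\noindent\emph{Assumption A1.} There are a constant $L$ and a nonnegative $K\in L^2(0,T)$ for which the following holds.
\begin{description}
\item[(i)] All data are jointly measurable. The processes $\xi(s)$, $b_0(t,s,x)$, $\sigma(t,s,x)$, $\gamma(t,s,x,\zeta)$ and $f(s,x,v)$ are $\mathbb F^N$-predictable in $s$, and $g(x)$ is $\F^N_T$-measurable. The process $\theta(s,x,v)$ is $\mathbb I$-predictable. Either $\mathbb I=\mathbb F^N$ (full information), or $\theta$ does not depend on $x$.
\item[(ii)] $\xi\in\mathcal S^2$. The functions $b_0,\sigma,\gamma$ are $C^1$ in $x$, the last one as a map into $L^2(\nu)$, and
\begin{gather*}
|b_0(t,s,0)|+|\sigma(t,s,x)|+\|\gamma(t,s,0,\cdot)\|_{L^2(\nu)}\le K(t-s),\\
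|b_{0,x}(t,s,x)|+|\sigma_x(t,s,x)|+\|\gamma_x(t,s,x,\cdot)\|_{L^2(\nu)}\le K(t-s).
\end{gather*}
\item[(iii)] $\theta,f,g$ are $C^1$ in $(x,v)$. Their first derivatives, and also $\theta$, $f(s,0,v)$ and $g(0)$, are bounded by $L$. Moreover $\theta_x$ and $f_x$ are $L$-Lipschitz in $v$.
\end{description}

This allows fractional kernels $(t-s)^{H-1/2}$ with any $H>0$, and $\sigma$ need not be invertible. From now on A1 is in force. Functions of $t-s$ are taken to be zero for $t\le s$.

We use the Volterra--Gronwall inequality: if $\varphi\ge0$ is bounded and $\varphi\le\psi+CK^2*\varphi$, then
\begin{equation}\label{gron}
\varphi\le\psi+R*\psi,\qquad R=\sum_{j\ge1}(CK^2)^{*j}\in L^1(0,T).
\end{equation}
It follows by iteration, since $\int_0^Te^{-at}CK(t)^2dt<1$ for large $a$.

For $u\in\A$ and $h\in\D$, let $X^{u,h}$ denote the solution of \eqref{state} with $\theta$ replaced by $\theta+h$. Let $X^\circ$ denote the solution with $\theta$ replaced by $0$.

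\begin{theorem}\label{exist}
The equation for $X^{u,h}$ has a unique solution in $\mathcal S^2(P^\beta)$ for each $\beta\in\D$, and this solution does not depend on $\beta$. Moreover,
\begin{equation}\label{rep}
X^{u,h}=X^\circ\circ S_\alpha,\qquad\text{where }\alpha=\theta(\cdot,X^{u,h},u)+h\in\D .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Pi X$ be the right-hand side of the equation. Writing $dB=dB^\beta+\beta\,ds$, we see that $\Pi$ maps $\mathcal S^2(P^\beta)$ into itself and that
\[
\E^\beta[|\Pi X(t)-\Pi X'(t)|^2]\le C\int_0^tK(t-s)^2\,\E^\beta[|X(s)-X'(s)|^2]ds .
\]
So $\Pi$ is a contraction for the norm $\sup_t(e^{-at}\E^\beta[|X(t)|^2])^{1/2}$ when $a$ is large. The iterates $\Pi^j\xi$ do not depend on $\beta$, and hence neither does their limit.

By A1(i), $\alpha\in\D$. Consider the equation in which $\theta+h$ is replaced by the fixed process $\alpha$. It is solved by $X^{u,h}$, and by Proposition \ref{shift}(i) also by $X^\circ\circ S_\alpha$. Both lie in $\mathcal S^2(P^{-\alpha})$, where the argument above gives uniqueness.
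\end{proof}

The process $X^{u,-\beta}$ solves \eqref{state} with $B^\beta$ in place of $B$. Put
\[
J^\beta(u,h)=\E^\beta\Big[\int_0^Tf(t,X^{u,h-\beta}(t),u(t))dt+g(X^{u,h-\beta}(T))\Big],
\]
so that $J(u)=J^0(u,0)$. Fix $u$ and $\beta$, and evaluate all coefficients along $(X,u)$ with $X=X^{u,-\beta}$. For $\eta\in\mathbb L^2(P^\beta)$, the same contraction gives a unique $Y=Y^\eta\in\mathcal S^2(P^\beta)$ with
\begin{equation}\label{lin}
\begin{aligned}
Y(t)=&\int_0^t[b_x(t,s)Y(s)+\sigma(t,s)\eta(s)]ds+\int_0^t\sigma_x(t,s)Y(s)dB^\beta(s)\\
&+\int_0^t\int_{\R_0}\gamma_x(t,s,\zeta)Y(s)\tilde N(ds,d\zeta).
\end{aligned}
\end{equation}

Suppose that $\eta$ vanishes outside an interval $I$. By Cauchy--Schwarz and \eqref{gron},
\begin{equation}\label{Yest}
\E^\beta[|Y^\eta(t)|^2]\le\E^\beta\Big[\int_I|\eta|^2ds\Big]\int_IK_1(t-s)ds,\qquad K_1=C(K^2+R*K^2)\in L^1(0,T).
\end{equation}
This uses only that the coefficients of \eqref{lin} are bounded by $(1+2L)K(t-s)$. Thus $K_1$ does not depend on $u$ or $\beta$. Define $k\in L^2(0,T)$, $k\geq0$, by
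\begin{equation}\label{k}
k(s)^2=L^2(1+T)\int K_1(t-s)\,m(dt).
\end{equation}

\begin{proposition}[Derivative of the performance]\label{deriv}
There is a unique $\lambda=\lambda^{u,\beta}\in\mathbb L^2(P^\beta)$ such that
\begin{equation}\label{riesz}
\E^\beta\Big[g_x(X(T))Y^\eta(T)+\int_0^Tf_x(t)Y^\eta(t)dt\Big]=\E^\beta\Big[\int_0^T\lambda\cdot\eta\,dt\Big]\quad\text{for all }\eta\in\mathbb L^2(P^\beta).
\end{equation}
It satisfies $|\lambda(t)|\le k(t)$ a.e. For $v\in\A$ and $h\in\D$,
\begin{equation}\label{dJ}
\frac{d}{d\varepsilon}J^\beta(u+\varepsilon(v-u),\varepsilon h)\Big|_{\varepsilon=0+}
=\E^\beta\Big[\int_0^T\{f_v(v-u)+\lambda\cdot(\theta_v(v-u)+h)\}dt\Big].
\end{equation}
Also, $J$ is continuous on $\A$ for the norm $\|\cdot\|$.
\end{proposition}

\begin{proof}
Existence and uniqueness of $\lambda$ follow from \eqref{Yest} and the Riesz theorem.

Take $\eta=e1_A1_I$, where $I=(t_0,t_1]$, $A\in\F_{t_0}$ and $e$ is a unit vector. Then $Y^\eta=1_AY^\eta$ by uniqueness, so \eqref{Yest} gives
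\[
\E^\beta\Big[1_A\int_I\lambda\cdot e\,dt\Big]\le L\int\E^\beta[1_A|Y^\eta(t)|]\,m(dt)\le P^\beta(A)\,|I|\Big(\frac1{|I|}\int_Ik^2ds\Big)^{1/2}.
\]
Let $\mathcal P_j$ be generated by these sets $I\times A$, with $I$ in the $j$th dyadic partition of $(0,T]$. We have shown that, under $dt\times P^\beta$, the squared norm of the conditional mean of $\lambda$ given $\mathcal P_j$ is at most the conditional mean of $k^2$. The $\mathcal P_j$ increase to the predictable $\sigma$-field. Martingale convergence yields $|\lambda|\le k$.

By \eqref{gron}, $\sup_t\E[|X^{u,0}(t)-X^{v,0}(t)|^2]\le C\|u-v\|^2$, so $J$ is continuous. In the same way, the state $X^\varepsilon$ appearing in \eqref{dJ} satisfies $X^\varepsilon-X=O(\varepsilon)$ in $\mathcal S^2(P^\beta)$.

Put $\eta=\theta_v(v-u)+h$. Let a bar denote the average of a derivative over the segment from $(X,u)$ to $(X^\varepsilon,u+\varepsilon(v-u))$. The process $\varepsilon^{-1}(X^\varepsilon-X)-Y^\eta$ solves a linear equation with coefficients $\bar b_x,\bar\sigma_x,\bar\gamma_x$ and free term
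\begin{gather*}
\int_0^t\{(\bar b_x-b_x)Y^\eta+(\bar b_v-b_v)(v-u)+(\sigma(t,s,X^\varepsilon)-\sigma(t,s,X))h\}ds\\
+\int_0^t(\bar\sigma_x-\sigma_x)Y^\eta dB^\beta+\int_0^t\int_{\R_0}(\bar\gamma_x-\gamma_x)Y^\eta d\tilde N .
\end{gather*}
The second moment of this term is bounded uniformly in $(t,\varepsilon)$. It tends to $0$ for each $t$ by dominated convergence. By \eqref{gron}, both properties pass to $\varepsilon^{-1}(X^\varepsilon(t)-X(t))-Y^\eta(t)$. Now \eqref{dJ} follows from A1(iii) and \eqref{riesz}.
\end{proof}

\section{Stochastic maximum principles}

The only concavity that we impose concerns the control variable.

\medskip
\noindent\emph{Assumption A2.} There is a nondecreasing $\mu:(0,\infty)\to(0,1]$ with the following property. For all $t,x,\omega$ and all $y\in\R^d$ with $|y|\le k(t)$, the function $F(v)=f(t,x,v)+y\cdot\theta(t,x,v)$ satisfies
\begin{equation}\label{conc}
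F(v')\le F(v)+F_v(v)(v'-v)-\mu(|v'-v|)\,|v'-v|^2;\quad v,v'\in U,\ v\ne v'.
\end{equation}

If $\theta$ is affine in $v$, this is a condition on $f(t,x,\cdot)$ alone. A constant $\mu$ corresponds to strong concavity.

\subsection{The Hamiltonian and the adjoint equation}

Let $p$ be an adapted $\R^n$-valued process with $\int\|p(t)\|_2\,m(dt)<\infty$. Define $q,r$ by
\begin{equation}\label{mart}
p(t)=\E[p(t)]+\int_0^tq(t,s)dB(s)+\int_0^t\int_{\R_0}r(t,s,\zeta)\tilde N(ds,d\zeta).
\end{equation}
The \emph{Hamiltonian} is
\begin{equation}\label{ham}
\begin{aligned}
\Ham(t,x,v)=f(t,x,v)+\int_{(t,T]}\Big\{&\E[p(s)|\F_t]\cdot b(s,t,x,v)+q(s,t)\cdot\sigma(s,t,x)\\
&+\int_{\R_0}r(s,t,\zeta)\cdot\gamma(s,t,x,\zeta)\nu(d\zeta)\Big\}m(ds).
\end{aligned}
\end{equation}
For $u\in\A$ with state $X=X^{u,0}$, the \emph{adjoint equation} is
\begin{equation}\label{adj}
p(t)=\Ham_x(t,X(t),u(t))\ \text{ for a.e. }t<T,\qquad p(T)=g_x(X(T)).
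\end{equation}
This is the usual backward SVIE, in the form used in \cite{Y,WY}, with a jump term added.

\begin{remark}\rm
Suppose that the coefficients are smooth in their first time variable. The adjoint processes of \cite{AOY} correspond to
\[
\int_{(t,T]}\E[p(\tau)|\F_t]m(d\tau),\qquad\int_{(t,T]}q(\tau,s)m(d\tau),\qquad\int_{(t,T]}r(\tau,s,\cdot)m(d\tau);\quad s\le t.
\]
Insert $b(s,t)=b(t,t)+\int_t^s\partial_\tau b(\tau,t)d\tau$ in \eqref{ham}, and do the same for $\sigma$ and $\gamma$. By Fubini's theorem, \eqref{ham} becomes the $\F_t$-conditional expectation of the Hamiltonian $H^0+H^1$ of \cite{AOY}. So the maximum condition below is the one used there.
\end{remark}

\begin{proposition}\label{adjoint}
Equation \eqref{adj} has a unique solution in the class above. With $\lambda=\lambda^{u,0}$, the difference
\[
\Ham(t,X(t),v)-f(t,X(t),v)-\lambda(t)\cdot\theta(t,X(t),v)
\]
does not depend on $v$.
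\end{proposition}

\begin{proof}
Use the norm $\int e^{at}\|p(t)\|_2\,m(dt)$. Let $Q(s,t)$ be the sum of the $L^2$-norms of $\E[p(s)|\F_t]$, $q(s,t)$ and $r(s,t,\cdot)$. By \eqref{mart}, $\int_0^sQ(s,t)^2dt\le C\|p(s)\|_2^2$. Hence the part of $\Ham_x$ that is linear in $p$ has norm at most
\[
C\int e^{as}\int_0^se^{-a(s-t)}K(s-t)Q(s,t)\,dt\,m(ds)\le C\|e^{-a\cdot}K\|_{L^2(0,T)}\int e^{as}\|p(s)\|_2\,m(ds).
\]
So \eqref{ham} is well defined, and for large $a$ equation \eqref{adj} is a fixed point problem for a contraction.

Let $\eta$ be bounded and predictable, and let $Y=Y^\eta$ with $\beta=0$. By \eqref{lin}, \eqref{mart} and the Itô isometry,
\[
\E[p(s)\cdot Y(s)]=\E\Big[\int_0^s\Big\{\E[p(s)|\F_t]\cdot(b_xY(t)+\sigma\eta(t))+q\cdot\sigma_xY(t)+\int_{\R_0}r\cdot\gamma_xY(t)d\nu\Big\}dt\Big],
\]
with all kernels evaluated at $(s,t)$. Integrate against $m(ds)$; the estimate above justifies Fubini's theorem. By \eqref{adj}, the term $\E[\int_0^Tp\cdot Ydt]$ occurs on both sides. Cancelling it and comparing with \eqref{riesz}, we find
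\[
\lambda(t)=\int_{(t,T]}\sigma(s,t,X(t))^{\top}\E[p(s)|\F_t]\,m(ds).
\]
The claim now follows from \eqref{structure}.
\end{proof}

We measure the failure of the maximum condition by the \emph{defect}
\[
\Gamma(u)=\E\Big[\int_0^T\max_{v\in U}\E[\Ham(t,X(t),v)-\Ham(t,X(t),u(t))\,|\,\G_t]\,dt\Big]\ge0 .
\]
For a state process $X$ and a control $u$, write
\begin{align*}
\varphi(t,y,v)&=\E[f(t,X(t),v)|\G_t]+y\cdot\theta(t,X(t),v),\\
e(t,y)&=\max_{v\in U}\varphi(t,y,v)-\varphi(t,y,u(t)).
\end{align*}
The conditional expectation of the pair $(f,f_v)$ is taken in the space of continuous functions on $U$. By A1(i), $\varphi$ is $\mathbb G$-predictable, so maximisers can be chosen $\mathbb G$-predictable. Under A2, the function $\varphi(t,y,\cdot)$ satisfies \eqref{conc} when $|y|\le k(t)$. If $v_y$ is a maximiser, then $\varphi_v(t,y,v_y)(u(t)-v_y)\le0$, and therefore
\begin{equation}\label{basic}
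\mu(|v_y-u(t)|)\,|v_y-u(t)|^2\le e(t,y)\le e(t,y')+L|y-y'|\,|v_y-u(t)|
\end{equation}
for $|y|\le k(t)$ and all $y'$. The left-hand side is read as $0$ if $v_y=u(t)$. Finally, Proposition \ref{adjoint} gives
\begin{equation}\label{gap}
\Gamma(u)=\E\Big[\int_0^Te(t,\bar\lambda(t))dt\Big],\qquad\bar\lambda(t)=\E[\lambda^{u,0}(t)|\G_t],\quad|\bar\lambda|\le k .
\end{equation}

\subsection{A sufficient maximum principle without concavity in the state}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Assume A1 and A2.
\begin{description}
\item[(a)] There is a constant $C$, depending only on $T,L,K$ and the dimensions, such that for all $u\in\A$ and all $\delta_0>0$ with $\delta_0^2\ge\Gamma(u)$,
\begin{equation}\label{quant}
\int_{\delta_0}^{\delta_1}\frac{\mu(\delta)^2}{\delta}d\delta\le C,\qquad\text{where }\ \delta_1=\max\Big\{\delta_0,\Big(\frac{\sup_{\A}J-J(u)}{C}\Big)^{1/2}\Big\}.
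\end{equation}
\item[(b)] Suppose that \eqref{test} holds. Let $\hat u\in\A$, with state $\hat X$ and with $\Ham$ formed from its adjoint processes, satisfy the maximum condition
\begin{equation}\label{max}
\max_{v\in U}\E[\Ham(t,\hat X(t),v)|\G_t]=\E[\Ham(t,\hat X(t),\hat u(t))|\G_t]\quad dt\times P\text{-a.e.}
\end{equation}
Then $\hat u$ is optimal.
\end{description}
\end{theorem}

\begin{proof}
\textbf{Step 1: an upper bound for the value.}
Let $\varphi^\circ$ be the function $\varphi$ formed with $X^\circ$. The driver $\max_v\varphi^\circ(t,y,v)$ is uniformly Lipschitz in $y$ and square integrable at $y=0$. A BSDE with such a driver and a square integrable terminal value has a square integrable solution in any filtration satisfying the usual conditions for which $B$ is a Brownian motion, provided a martingale orthogonal to $B$ is included \cite[Section 5.1]{EPQ}. Apply this in $\mathbb G$ and evaluate at time $0$. We obtain a number $V$, a $\mathbb G$-predictable $z^\circ\in\mathbb L^2$, and a martingale $M$ as in Proposition \ref{shift}(iv), with
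\begin{equation}\label{bsde}
V=\E[g(X^\circ(T))|\G_T]+\int_0^T\max_v\varphi^\circ(t,z^\circ(t),v)dt-\int_0^Tz^\circ dB-M(T).
\end{equation}

Let $u\in\A$ and $\beta,h\in\D$. Put $X=X^{u,h-\beta}$, $\alpha=\theta(\cdot,X,u)+h-\beta$ and $z=z^\circ\circ S_\alpha$, and compose \eqref{bsde} with $S_\alpha$. By \eqref{rep}, \eqref{bayes} and Proposition \ref{shift}(ii), the first term becomes $\E^\beta[g(X(T))|\G_T]$, and $\varphi^\circ$ becomes the function $\varphi$ formed with $X$. The stochastic integral becomes
\[
\int_0^Tz\,dB^\beta+\int_0^Tz\cdot(\theta(t,X,u)+h)dt .
\]
By Proposition \ref{shift}(iii), $\E^\beta[(\int_0^T|z|^2dt)^{1/2}]<\infty$, so the $dB^\beta$-integral has $P^\beta$-mean zero. So does $M(T)\circ S_\alpha$, by Proposition \ref{shift}(iv). Taking expectations and using \eqref{bayes} again, we get
\begin{equation}\label{value}
V-J^\beta(u,h)=\E^\beta\Big[\int_0^T\{e(t,z(t))-z(t)\cdot h(t)\}dt\Big].
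\end{equation}
In particular $V\ge\sup J$. We shall prove \eqref{quant} with $V$ in place of $\sup J$.

\medskip
\textbf{Step 2: identification of $z$.}
From now on fix $u$, and let $X,\alpha,z$ correspond to $\beta=h=0$. Let $u^*\in\A$ maximise $\varphi(t,z(t),\cdot)$, and set
\[
\beta=\theta(\cdot,X,u^*)-\theta(\cdot,X,u),\qquad\Delta=|u^*-u|,\qquad D(t)=\E\Big[\int_t^T\Delta(s)^2ds\Big].
\]
Then $\beta\in\D$ and $|\beta|\le L\min(2,\Delta)$. Also $X=X^{u^*,-\beta}$, with the same shift $S_\alpha$. Hence \eqref{value} gives $J^\beta(u^*,0)=V$. Since $e\ge0$, it also gives, for $h\in\D$ and $\varepsilon>0$,
\[
J^\beta(u^*,\varepsilon h)-J^\beta(u^*,0)\le\varepsilon\,\E^\beta\Big[\int_0^T(z^\circ\circ S_{\alpha_\varepsilon})\cdot h\,dt\Big].
\]
Here $\alpha_\varepsilon=\theta(\cdot,X^{u^*,\varepsilon h-\beta},u^*)+\varepsilon h-\beta$ converges boundedly to $\alpha$ in $\mathbb L^2$.

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$, using \eqref{dJ} and Proposition \ref{shift}(iii). Doing the same for $-h$, we obtain
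\begin{equation}\label{ident}
\E^\beta\Big[\int_0^T\lambda^{u^*,\beta}\cdot h\,dt\Big]=\E^\beta\Big[\int_0^Tz\cdot h\,dt\Big]\quad\text{for all }h\in\D .
\end{equation}
As $z$ is $\mathbb G$-predictable and $|\lambda^{u^*,\beta}|\le k$, it follows that $|z|\le k$ a.e.

\medskip
\textbf{Step 3: comparison of $z$ with the adjoint process of $u$.}
We claim that there is a deterministic $w\in L^1(0,T)$, depending only on $T,L,K$ and the dimensions, such that
\begin{equation}\label{key}
\E[|\bar\lambda(t)-z(t)|^2]\le w(t)D(t)\quad\text{for a.e. }t .
\end{equation}

Let $h\in\D$ vanish outside $I=(t_0,t_1]$. Let $Y^*$ solve \eqref{lin} for the pair $(u^*,\beta)$ and the input $h$. As in Theorem \ref{exist}, $Y^*$ also belongs to $\mathcal S^2(P)$. If we write its equation in terms of $B$, the coefficient of $Y^*$ in the drift becomes
\[
b_{0,x}+\sigma_x\theta(s,X,u^*)+\sigma\theta_x(s,X,u^*)-\sigma_x\beta
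=b_{0,x}+\sigma_x\theta(s,X,u)+\sigma\theta_x(s,X,u^*).
\]
This has two consequences. First, the estimate \eqref{Yest} also holds under $P$:
\begin{equation}\label{Ystar}
\E[|Y^*(t)|^2]\le\|h\|^2\int_IK_1(t-s)ds .
\end{equation}
Second, $Y^*$ solves \eqref{lin} for the pair $(u,0)$ and the input
\begin{equation}\label{input}
\eta=h+(\theta_x(\cdot,X,u^*)-\theta_x(\cdot,X,u))Y^*\in\mathbb L^2 .
\end{equation}

We estimate in two ways the mean of
\[
\Xi=g_x(X(T))Y^*(T)+\int_0^Tf_x(t,X,u^*)Y^*dt-\int_Iz\cdot h\,dt .
\]
By \eqref{riesz} and \eqref{ident}, $\E^\beta[\Xi]=0$. Replacing $h$ by $1_Ah$, with $A\in\G_{t_0}$, multiplies $\Xi$ by $1_A$. So $\E^\beta[\Xi|\G_{t_0}]=0$, and by Bayes' rule $\E[\Xi\,\Lambda^\beta(T)/\Lambda^\beta(t_0)]=0$. From \eqref{Ystar}, \eqref{k} and $|z|\le k$ we have $\|\Xi\|_2^2\le C\|h\|^2\int_Ik^2ds$. Hence \eqref{chi} yields
\[
|\E[\Xi]|=\Big|\E\Big[\Xi\Big(1-\frac{\Lambda^\beta(T)}{\Lambda^\beta(t_0)}\Big)\Big]\Big|\le C\|h\|\Big(D(t_0)\int_Ik^2ds\Big)^{1/2}.
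\]

Next apply \eqref{riesz} for the pair $(u,0)$ and the input \eqref{input}. Recall that $\theta_x,f_x$ are Lipschitz in $v$, that $|\lambda^{u,0}|\le k$, and that $Y^*=0$ on $[0,t_0]$. This gives
\begin{align*}
\Big|\E[\Xi]-\E\Big[\int_I(\bar\lambda-z)\cdot h\,dt\Big]\Big|
&\le L\,\E\Big[\int_{t_0}^T(1+k)\,\Delta\,|Y^*|dt\Big]\\
&\le L\|h\|\Big(D(t_0)\int_I\int_0^T(1+k(t))^2K_1(t-s)\,dt\,ds\Big)^{1/2}.
\end{align*}
Add the two estimates and take the supremum over $\|h\|\le1$. Since $\bar\lambda-z$ is $\mathbb G$-predictable,
\[
\E\Big[\int_I|\bar\lambda-z|^2dt\Big]\le D(t_0)\int_Iw\,ds,\qquad w(s)=C\Big(k(s)^2+\int_0^T(1+k(t))^2K_1(t-s)dt\Big).
\]
The function $w$ is integrable by Fubini's theorem. Dividing by $|I|$ and letting $t_1\downarrow t_0$ proves \eqref{key}.

\medskip
\textbf{Step 4: an argument of Osgood type.}
By \eqref{basic},
\begin{equation}\label{point}
\mu(\Delta)\Delta^2\le e(t,z)\le e(t,\bar\lambda)+L|\bar\lambda-z|\Delta .
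\end{equation}
Consequently, for every $\delta>0$,
\[
\mu(\delta)^2\Delta^2\le\delta^2+2e(t,\bar\lambda)+L^2|\bar\lambda-z|^2 .
\]
Indeed, this is trivial if $\Delta\le\delta$, because $\mu\le1$. If $\Delta>\delta$, use $\mu(\delta)\le\mu(\Delta)$ and Young's inequality in \eqref{point}.

At time $t$ choose $\delta=\rho(t):=(\delta_0^2+D(t))^{1/2}$. The function $\rho$ is absolutely continuous and nonincreasing, with $\rho(T)=\delta_0$ and $-2\rho\rho'=\E[\Delta^2]$. Take expectations, divide by $\rho^2$ and use \eqref{key}:
\[
-2\,\frac{\mu(\rho(t))^2}{\rho(t)}\,\rho'(t)\le1+\frac{2\,\E[e(t,\bar\lambda(t))]}{\delta_0^2}+L^2w(t).
\]
By \eqref{gap} and $\Gamma(u)\le\delta_0^2$, integration over $[0,T]$ gives
\[
2\int_{\delta_0}^{\rho(0)}\frac{\mu(\delta)^2}{\delta}d\delta\le T+2+L^2\|w\|_{L^1}.
\]
On the other hand, \eqref{value}, \eqref{point} and \eqref{key} give
\[
V-J(u)=\E\Big[\int_0^Te(t,z)dt\Big]\le\Gamma(u)+L\|w\|_{L^1}^{1/2}D(0)\le C\rho(0)^2 .
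\]
The last two displays prove (a).

In (b) we have $\Gamma(\hat u)=0$, so $\delta_0$ may be arbitrarily small. By \eqref{test}, this forces $J(\hat u)=V\ge\sup J$.
\end{proof}

\subsection{A necessary maximum principle and uniqueness}

Necessity follows from the usual convex variation. Together with Theorem \ref{suff} it characterises the optimal control. For uniqueness we borrow an inversion argument from Üstünel \cite[Theorem 9]{Us}.

\begin{theorem}[Necessary maximum principle]\label{nec}
Assume A1 and A2. Every optimal control satisfies \eqref{max}. If \eqref{test} holds, then a control is optimal if and only if it satisfies \eqref{max}, and there is at most one such control.
\end{theorem}

\begin{proof}
Given $u\in\A$, let $v\in\A$ maximise $\varphi(t,\bar\lambda(t),\cdot)$. By \eqref{dJ} and \eqref{conc},
\begin{equation}\label{ascent}
\frac{d}{d\varepsilon}J(u+\varepsilon(v-u))\Big|_{\varepsilon=0+}=\E\Big[\int_0^T\varphi_v(t,\bar\lambda,u)(v-u)dt\Big]\ge\Gamma(u).
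\end{equation}
So $\Gamma(u)=0$ if $u$ is optimal.

Now assume \eqref{test}; the equivalence then follows from Theorem \ref{suff}. Fix a $\mathbb G$-predictable maximiser $u^\circ$ of $\varphi^\circ(t,z^\circ(t),\cdot)$, and put $\alpha^\circ=\theta(\cdot,X^\circ,u^\circ)$. Let $u$ be optimal, with shift $S_\alpha$. The proof of Theorem \ref{suff} shows that $J(u)=V$, so $e(t,z(t))=0$ a.e. Since $u^\circ\circ S_\alpha$ maximises $\varphi(t,z(t),\cdot)$, inequality \eqref{basic} gives $u=u^\circ\circ S_\alpha$.

It follows that $\alpha=\alpha^\circ\circ S_\alpha$, that is, $S_{-\alpha^\circ}\circ S_\alpha=\mathrm{id}$ a.s. Then $S_\alpha\circ S_{-\alpha^\circ}=\mathrm{id}$ a.s.\ for the law of $S_\alpha$, and hence $P$-a.s. If $u'$ is another optimal control, with shift $S_{\alpha'}$, we get
\[
S_{\alpha'}=S_\alpha\circ S_{-\alpha^\circ}\circ S_{\alpha'}=S_\alpha\quad\text{a.s.}
\]
Therefore $u'=u$.
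\end{proof}

\begin{theorem}[Existence and error estimate]\label{strong}
Assume A1, and A2 with a constant $\mu$. Then the forward-backward system \eqref{state}, \eqref{adj}, \eqref{max} has exactly one solution, and its control $\hat u$ is the unique optimal control. For all $u\in\A$,
\begin{equation}\label{two}
C^{-1}\Gamma(u)\le J(\hat u)-J(u)\le C\,\Gamma(u),\qquad\|u-\hat u\|^2\le C\,\Gamma(u),
\end{equation}
where $C$ depends only on $T,L,K,\mu$ and the dimensions.
\end{theorem}

\begin{proof}
We proved \eqref{quant} with $V$ in place of $\sup J$. For constant $\mu$ it says that $\Psi^2\le C_0\Gamma$, where $\Psi=(V-J)^{1/2}$. We pass from this to existence by the standard slope argument for error bounds; see Azé and Corvellec \cite{AC}.

The function $\Psi$ is continuous and nonnegative on the complete metric space $(\A,\|\cdot\|)$. Let $u\in\A$ and $c=(\mu/(8C_0))^{1/2}$. Ekeland's principle \cite{Ek} provides $\hat u\in\A$ such that
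\begin{equation}\label{ek}
\Psi(\hat u)+c\|\hat u-u\|\le\Psi(u),\qquad\Psi(u')\ge\Psi(\hat u)-c\|u'-\hat u\|\ \text{ for all }u'\in\A .
\end{equation}
Suppose that $\Psi(\hat u)>0$, so that $\Gamma(\hat u)>0$. Let $v$ be the control in \eqref{ascent} associated with $\hat u$. By \eqref{basic}, $\mu\|v-\hat u\|^2\le\Gamma(\hat u)$. Take $u'=\hat u+\varepsilon(v-\hat u)$ and let $\varepsilon\downarrow0$ to get
\[
\frac{\Gamma(\hat u)}{2\Psi(\hat u)}\le c\Big(\frac{\Gamma(\hat u)}{\mu}\Big)^{1/2}.
\]
Then $\Gamma(\hat u)\le4c^2\Psi(\hat u)^2/\mu\le\Gamma(\hat u)/2$, a contradiction.

Thus $J(\hat u)=V$, and $\hat u$ is optimal. By Theorem \ref{nec} it does not depend on $u$, and it is the only control satisfying \eqref{max}. The upper bounds in \eqref{two} follow from $\Psi^2\le C_0\Gamma$ and the first inequality in \eqref{ek}.

For the lower bound, let $v$ be associated with $u$. By \eqref{basic} and \eqref{value},
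\[
\Gamma(u)\le\Psi(u)^2+L\|\bar\lambda-z\|\,\|v-u\|.
\]
Here $\mu\|v-u\|^2\le\Gamma(u)$. By \eqref{key} and \eqref{point}, $\|\bar\lambda-z\|^2\le\|w\|_{L^1}D(0)\le\|w\|_{L^1}\Psi(u)^2/\mu$. Young's inequality now gives $\Gamma(u)\le C\Psi(u)^2$.
\end{proof}

\subsection{Sharpness of the integral test}

The examples below use the memory of the equation. The control lives on infinitely many consecutive intervals, and its value on each interval is chosen so that the maximum condition holds on the preceding one. Such a cascade recalls Tsirelson's example \cite{Ts}. The use of small, rapid oscillations in two phases is inspired by Nash \cite{Na}.

\begin{theorem}[Failure of sufficiency]\label{sharp}
Let $T=2$, $d=1$, $n=3$, $U=[-1,1]$, $\mathbb G=\mathbb F$, $\theta(t,x,v)=v$ and $f(t,x,v)=-\ell(v)$. In each of the following cases there is a problem satisfying A1, with a linear state equation and bounded kernels, for which a continuum of non-optimal controls satisfy \eqref{max}.
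\begin{description}
\item[(a)] $\mu:(0,\infty)\to(0,1]$ is any given nondecreasing function for which \eqref{test} fails, and the problem satisfies A2 with this $\mu$.
\item[(b)] $j\ge1$ is any given integer, $\ell(v)=|v|^\vartheta$ with any given $\vartheta>j+1$, and the derivatives of $g$ up to order $j$ are bounded uniformly in $(x,\omega)$.
\item[(c)] $\ell$ is smooth and strictly convex, and each derivative of $g$ is bounded uniformly in $(x,\omega)$.
\end{description}
\end{theorem}

\begin{proof}
Let $\ell$ be even, $C^1$ and strictly convex, with $\ell(0)=0$. Take numbers $1\ge\delta_1>\delta_2>\dots>0$ and $\tau_i>0$ with $\sum_{i\geq1}\tau_i\le1/2$. These objects are specified in Step 4. Put
\[
\ell_i=\ell'(\delta_i),\qquad c_i=\frac{40\,\ell_i}{\sqrt{\tau_{i+1}}\,\delta_{i+1}},\qquad
\varepsilon_i=\frac{\sqrt{\tau_{i+1}}\,\ell_{i+1}}{c_i}=\frac{\tau_{i+1}\delta_{i+1}\ell_{i+1}}{40\,\ell_i}\le\sqrt{\tau_{i+1}} .
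\]

\textbf{Step 1: the problem.}
Choose consecutive disjoint intervals $I_1,I_1',I_2,I_2',\dots$ in $(0,1]$, open on the left, with $|I_i|=|I_i'|=\tau_i$. Let $\nu(d\zeta)=\zeta^{-2}1_{(0,1)}(\zeta)d\zeta$. For each $i$, pick two disjoint sets of $\nu$-measure $(\log2)/\tau_i$, and record for each of them whether it receives a jump during $I_i'$. This produces independent fair coins $\phi_i\in\{0,\pi/2\}$ and $\iota_i\in\{0,1\}$, determined by $N$ during $I'_i$. Let
\[
\kappa=\min\{i\ge0:\iota_{i+1}=1\}.
\]
It is a.s.\ finite and $\F^N_1$-measurable.

Let $\chi_i(t)=\sqrt2\sin(i\pi t)1_{(1,2)}(t)$; for $i\ge1$ these functions are orthonormal. The state equation is
\begin{gather*}
X_1(t)=\int_0^t\sum_{i\ge1}\chi_i(t)1_{I_i}(s)\,\{u(s)ds+dB(s)\},\\
X_2(t)=\int_0^t\chi_\kappa(s)X_1(s)ds,\qquad X_3(t)=\int_0^t\chi_{\kappa+1}(s)X_1(s)ds .
\end{gather*}
Its kernels are bounded and $\mathbb F^N$-predictable in $s$. Write $Z^u_i=\int_{I_i}(u\,ds+dB)$. Then $X_2(2)=Z^u_\kappa$ and $X_3(2)=Z^u_{\kappa+1}$ on $\{\kappa\ge1\}$.

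Set $g=0$ on $\{\kappa=0\}$, and
\[
g(x)=c_i\varepsilon_i\sin\Big(\frac{x_2}{\varepsilon_i}+\phi_i\Big)\sin\Big(\frac{x_3}{\sqrt{\tau_{i+1}}}\Big)\quad\text{on }\{\kappa=i\},\ i\ge1 .
\]
The partial derivatives of $g$ of order at most $j$ are bounded by
\begin{equation}\label{Cj}
\sup_ic_i\,\varepsilon_i^{1-j}.
\end{equation}
So A1 holds as soon as \eqref{Cj} is finite for $j=1$.

\medskip
\textbf{Step 2: the controls.}
Fix a number $a_1\in(0,\delta_1]$ and put $\Theta_0=0$. For $i\ge1$ define recursively
\begin{gather*}
Z_i=\tau_ia_i+\int_{I_i}dB,\qquad W_i=\frac{Z_i}{\sqrt{\tau_i}},\qquad\Theta_i=\frac{Z_i}{\varepsilon_i}+\phi_i,\\
R_i=\ell'(a_i)-\tfrac12\ell_i\sin\Theta_{i-1}\cos W_i,\qquad
a_{i+1}=\frac1{\sqrt{\tau_{i+1}}}\arcsin\Big(\frac{8\sqrt{\mathrm e}\,R_i\cos\Theta_i}{c_i}\Big).
\end{gather*}
If $|a_i|\le\delta_i$, then $|R_i|\le\frac32\ell_i$. As $12\sqrt{\mathrm e}<20$, the argument of $\arcsin$ is then at most $\frac12\sqrt{\tau_{i+1}}\delta_{i+1}$ in absolute value. Hence $a_{i+1}$ is well defined and $|a_{i+1}|\le\delta_{i+1}$.

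All these variables are functions of $B$ and the coins $\phi$ alone. The variable $a_i$ and the event $\{\kappa\ge i-1\}$ are known at the start of $I_i$. The variables $Z_i$ and $R_i$ are known at its end, before $\phi_i$ is drawn. Thus
\[
u(t)=\sum_{i\ge1}a_i\,1_{\{\kappa\ge i-1\}}1_{I_i}(t)
\]
is admissible, and $Z^u_i=Z_i$ on $\{\kappa\ge i-1\}$.

Given the past at the start of $I_{i+1}$, the variable $W_{i+1}$ is normal with mean $\sqrt{\tau_{i+1}}a_{i+1}$ and variance $1$. So $\sin W_{i+1}$ has conditional mean
\[
\mathrm e^{-1/2}\sin(\sqrt{\tau_{i+1}}a_{i+1})=8R_i\cos\Theta_i/c_i .
\]
Over the two values of $\phi_i$, the average of $\cos^2\Theta_i$ is $1/2$ and that of $\sin\Theta_i\cos\Theta_i$ is $0$. With $t_i=\sup I_i$, we conclude that
\begin{equation}\label{avg}
\E[c_i\cos\Theta_i\sin W_{i+1}|\F_{t_i}]=4R_i,\qquad\E[\sin\Theta_i\sin W_{i+1}|\F_{t_i}]=0 .
\end{equation}

\textbf{Step 3: $u$ satisfies the maximum condition but is not optimal.}
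On $\{\kappa\geq1\}$ the linearised state satisfies $Y_2^\eta(2)=\int_{I_\kappa}\eta\,ds$ and $Y^\eta_3(2)=\int_{I_{\kappa+1}}\eta\,ds$. By \eqref{riesz}, $\lambda=0$ outside $\bigcup_iI_i$, and for $t\in I_i$,
\[
\lambda(t)=\E\big[1_{\{\kappa=i\}}c_i\cos\Theta_i\sin W_{i+1}+1_{\{\kappa=i-1\}}\ell_i\sin\Theta_{i-1}\cos W_i\,\big|\,\F_t\big].
\]
The pair $(\iota_i,\iota_{i+1})$ is independent of $\F_t\vee\sigma(B,\phi)$. On $\{\kappa\ge i-1\}$ it gives $\kappa=i$ with probability $1/4$, and $\kappa=i-1$ with probability $1/2$. So by \eqref{avg},
\[
\lambda(t)=1_{\{\kappa\ge i-1\}}\E\big[R_i+\tfrac12\ell_i\sin\Theta_{i-1}\cos W_i\,\big|\,\F_t\big]=1_{\{\kappa\ge i-1\}}\ell'(a_i).
\]
Therefore $\lambda=\ell'(u)$ a.e., and $u(t)$ maximises $\lambda(t)v-\ell(v)$. By Proposition \ref{adjoint}, this is \eqref{max}.

Since $\kappa$ is independent of $(B,\phi)$, the second identity in \eqref{avg} gives $\E[g(X(2))]=0$. Hence
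\[
J(u)=-\E\Big[\int_0^2\ell(u)dt\Big]\le-\tau_1\ell(a_1)<0 .
\]
For the zero control the increments $Z_i^0$ are independent, symmetric and independent of $N$, so $J(0)=0$. Thus $u$ is not optimal, whichever $a_1\in(0,\delta_1]$ was chosen.

\medskip
\textbf{Step 4: choice of the parameters.}

(a) Let $\ell'(v)=8\int_0^v\mu(4|s|)ds$. If $|v'-v|=\delta>0$, the set of $s\in[0,1]$ with $|v+s(v'-v)|<\delta/4$ has measure at most $1/2$. Therefore
\begin{align*}
\ell(v')-\ell(v)-\ell'(v)(v'-v)&=8\delta^2\int_0^1(1-s)\,\mu(4|v+s(v'-v)|)ds\\
&\ge8\delta^2\mu(\delta)\int_{1/2}^1(1-s)ds=\mu(\delta)\delta^2,
\end{align*}
which is A2. Take $\delta_i=2^{-i-i_0}$ and $\tau_i=\mu(8\delta_i)^2$. Since $\mu$ is nondecreasing and \eqref{test} fails,
\[
\sum_i\tau_i\le\frac1{\log2}\int_0^{16\delta_1}\frac{\mu(\delta)^2}{\delta}d\delta\le\frac12
\]
for large $i_0$. Moreover $\ell_i\le8\delta_i\mu(4\delta_i)=16\,\delta_{i+1}\sqrt{\tau_{i+1}}$, so $c_i\le640$.

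(b) Take $\tau_i=4^{-i}$ and $\delta_i=\varrho^i$. Then $c_i\varepsilon_i^{1-j}$ is a constant multiple of $(2\cdot4^{j-1}\varrho^{\vartheta-1-j})^i$. So \eqref{Cj} is finite for small $\varrho>0$.

(c) Take $\ell'(v)=\operatorname{sign}(v)\exp(-1/|v|)$, $\tau_i=4^{-i}$ and $\delta_i=i^{-2}$. Then $\ell_i=\exp(-i^2)$ and $c_i\varepsilon_i^{1-j}\le\exp(-i^2+C_ji)$. So \eqref{Cj} is finite for every $j$.
\end{proof}

Theorems \ref{suff}(b) and \ref{sharp}(a) together show that \eqref{test} is the exact condition in the class A1. For data with more bounded derivatives, parts (b) and (c) limit what can be gained, but we do not determine the exact condition there.

\begin{remark}\label{needed}\rm
The four structural restrictions named in the introduction cannot be removed, even for constant $\mu$. Let $T=1$, $U=[-1,1]$, $f=-v^2/2$ and $g(x)=-A\cos x$. Unless stated otherwise, $\mathbb G=\mathbb F$.
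\begin{description}
\item[(i)] \emph{$B$ is not observed:} $X(t)=\int_0^tu\,ds+B(t)$, and $\mathbb G$ is trivial.
\item[(ii)] \emph{The data depend on $B$:} the same $X$, with terminal reward $g(x-B(1))$.
\item[(iii)] \emph{Condition \eqref{structure} fails:} $X(t)=\int_0^{t\wedge\frac12}u\,ds+B(t)-B(t\wedge\frac12)$.
\item[(iv)] \emph{The noise is controlled:} $X(t)=B_1(t)+\int_0^tu\,dM$, where $M$ is a Brownian motion or a compensated unit rate Poisson process, independent of $B_1$.
\end{description}
For $u=0$ we have $p(t)=0$ for $t<1$. In the four cases $p(1)$ equals $A\sin B(1)$, $0$, $A\sin(B(1)-B(\frac12))$ and $A\sin B_1(1)$. Each time, the conditional Hamiltonian is $-v^2/2$ plus a term free of $v$, so $u=0$ satisfies \eqref{max}. On the other hand, passing from $u=0$ to $u=1$ strictly lowers the mean of the cosine. Hence $J(1)-J(0)=cA-\frac12$ with $c>0$, which is positive for large $A$.
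\end{remark}

\section{Optimal consumption with a non-concave terminal utility}

Consider a cash flow with memory,
\begin{align*}
X(t)=x_0&+\int_0^tb_1(t,s)X(s)ds\\
&+\int_0^tK_0(t-s)\Big\{-u(s)ds+\sigma_0dB(s)+\int_{\R_0}\gamma_0(\zeta)\tilde N(ds,d\zeta)\Big\}.
\end{align*}
Here $n=d=1$ and the coefficients are deterministic, with $b_1$ bounded and measurable, $K_0\in L^2(0,T)$, $\sigma_0>0$ and $\gamma_0\in L^2(\nu)$. The consumption rate takes values in $U=[u_-,u_+]\subset(0,\infty)$. Let $g$ be any $C^1$ function with bounded derivative, for example an S-shaped utility or a smoothed bonus for reaching a target.

\begin{problem}\label{prob}
Maximise $J(u)=\E[g(X(T))+\int_0^T\log u(t)\,dt]$ over $u\in\A$.
\end{problem}

Assumption A1 holds with $\theta=-v/\sigma_0$, and A2 holds with the constant $\mu=\min\{1,1/(2u_+^2)\}$. Define
\[
b_1^{(1)}=b_1,\qquad b_1^{(j+1)}(t,s)=\int_s^tb_1(t,\tau)b_1^{(j)}(\tau,s)d\tau .
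\]
Then $|b_1^{(j)}|\le\|b_1\|_\infty^jT^{j-1}/(j-1)!$, so we may put
\[
\psi(s)=K_0(T-s)+\sum_{j\ge1}\int_s^Tb_1^{(j)}(T,t)K_0(t-s)dt .
\]
Iterating \eqref{lin} gives $Y^\eta(T)=\sigma_0\int_0^T\psi\eta\,ds$. By \eqref{riesz}, $\lambda(t)=\sigma_0\psi(t)\E[g'(X(T))|\F_t]$. Condition \eqref{max} therefore says that $u(t)$ maximises
\[
v\mapsto\log v-v\,\psi(t)\,\E[g'(X(T))|\G_t]
\]
over $U$. Theorem \ref{strong} now gives the following result.

\begin{theorem}
There is exactly one $\hat u\in\A$ which, together with its cash flow $\hat X$, satisfies
\[
\frac1{\hat u(t)}=\min\Big\{\frac1{u_-},\ \max\Big\{\frac1{u_+},\ \psi(t)\,\E[g'(\hat X(T))|\G_t]\Big\}\Big\}\quad dt\times P\text{-a.e.}
\]
It is the unique solution of Problem \ref{prob}, and the estimates \eqref{two} hold for every admissible consumption rate.
\end{theorem}

\end{document}
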